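# Random Max-CSPs Need Not Inherit Large Overlap Gaps from Spin Glasses

Claude

*Autonomous unpublished manuscript*

## Abstract

Jones, Marwaha, Sandhu and Shi proved that a random Boolean Max-CSP with random literal signs has the same overlap gaps as its associated spin glass. Their theorem fixes the size $\ell$ of the gap, meaning the number of assignments it constrains, before the clause density $\alpha$ tends to infinity. We determine how fast $\ell$ may grow.

1. The equivalence persists whenever $\ell=o(\alpha)$. For every predicate that depends on at least two inputs, it fails in both directions at some $\ell=O(\alpha)$. At size $O(\alpha\,\mathrm{polylog}\,\alpha)$, it fails even for gaps that constrain only pairwise overlaps, with a tolerance independent of $\alpha$.
2. For even predicates and unrestricted $\ell$, the discrepancy is nearly as large as the energy of any given local algorithm. At every large density, some finite pattern of Hamming distances is realized in the CSP by assignments almost as good as that algorithm's output. Every approximate copy of the pattern in the spin glass has average energy at most $\varepsilon$.

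The examples use Hadamard codes and PCPs of proximity.

## 1 Introduction

At large clause density, a random Max-CSP resembles a mean-field spin glass. Jones, Marwaha, Sandhu and Shi [JMSS22] proved a strong form of this statement. Prescribe the overlaps of $\ell$ assignments, called *replicas*, and maximize their average energy. As the density $\alpha$ tends to infinity, the two models give the same answer. Hence each model has an overlap gap property (OGP) when the other does, and the lower bounds of Huang and Sellke [HS21] apply to CSPs.

The density needed in that theorem depends on $\ell$, and the gaps of [HS21] grow as they approach the algorithmic threshold. So it is natural to ask whether one large density serves for all gaps at once. This would mean that the good solutions of the two models contain the same finite patterns. We show that they do not, and that the first differences of constant order appear when $\ell$ is proportional to $\alpha$.

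### 1.1 Main results

Fix a predicate $f:\{\pm1\}^k\to\{0,1\}$, applied with random signs. We normalize so that an assignment satisfying a fraction $\hat f(\varnothing)+v/\sqrt\alpha$ of the clauses has *energy* $v$.

The *profile* of $\ell$ assignments is the empirical distribution of the columns of their $\ell\times n$ matrix. It carries the same information as the overlap vector of [JMSS22]. For a set $S$ of profiles, let $V_\alpha(S)$ be the largest average energy in the CSP of a tuple with profile in $S$. Let $V_\infty(S)$ be the same quantity in the spin glass. A model has an *$S$-OGP at value $v$* if its $V(S)$ is at most $v$. Formal definitions are in Section 2. "With high probability" (w.h.p.) refers to $n\to\infty$ with all other parameters fixed.

We first extend the equivalence.

**Theorem 1.1 (Small gaps transfer).** *There is an absolute constant $C$ such that the following holds for every predicate, every $1\le\ell\le\alpha$, and every coupled model on $\ell$ replicas. With high probability, for all $S$ containing the profile of some tuple,*
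$$|V_\alpha(S)-V_\infty(S)|\le C(\ell/\alpha)^{1/6}.$$

Our main example shows that $o(\alpha)$ cannot be improved to $O(\alpha)$. For a matrix $Q$, the *box* $B(Q,\eta)$ of width $\eta$ consists of the tuples, or their profiles, satisfying $|\langle\sigma_i,\sigma_j\rangle/n-Q_{ij}|<\eta$ for all $i,j$. The classical and branching OGPs both forbid boxes.

**Theorem 1.2 (Gaps of linear size need not transfer).** *Let $f$ depend on at least two inputs, and let $\kappa>1$. There are constants $v,\eta,C_*>0$, depending only on $f$ and $\kappa$, such that the following holds for all sufficiently large $\alpha$, with all replicas evaluated on a single instance.*

*(a) There are open sets $S_1,S_2$ of profiles on at most $C_*\alpha$ replicas such that w.h.p.*
$$V_\infty(S_1)\le v,\quad V_\alpha(S_1)\ge\kappa v,\qquad\text{and}\qquad V_\alpha(S_2)\le v,\quad V_\infty(S_2)\ge\kappa v.$$

*(b) The same holds with $S_1,S_2$ boxes of width $\eta$ on at most $C_*\alpha\,\mathrm{polylog}\,\alpha$ replicas.*

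So each model has a gap that the other lacks. The ratio $\kappa$ is arbitrary, but the constant $v$ is small. With more replicas we also obtain a large additive discrepancy. Call $f$ *even* if $f(-x)=f(x)$.

**Theorem 1.3 (A pattern missing from the spin glass).** *For every $k$ and $\varepsilon>0$ there are $\eta,\alpha_0>0$ with the following property. Let $f$ be even, let $\alpha\ge\alpha_0$, and suppose that a local algorithm reaches energy $v$ at density $\alpha$. Then there is a finite matrix $Q$ such that w.h.p.:*

1. *the CSP has a tuple of assignments with overlap matrix $Q+o(1)$, each of energy at least $v-\varepsilon$;*
2. *in the spin glass, every tuple in $B(Q,\eta)$ has average energy at most $\varepsilon$.*

Let $\mathsf{ALG}$ be the infimum of the extended Parisi functional [EMS21].

**Corollary 1.4.** *If $f$ is even and this infimum is attained, then the conclusions of Theorem 1.3 hold with $v=\mathsf{ALG}$ for all sufficiently large $\alpha$, with $\eta$ independent of $\alpha$.*

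The spin glass of Max-2XOR is the Sherrington–Kirkpatrick (SK) model. If its zero-temperature Parisi measure has full support, then $\mathsf{ALG}$ is attained and equals the ground state energy [EMS21]. A proof of full support is given in the preprint [Che26]. Granting it, near-optimal solutions of random Max-2XOR form a pattern that the SK model does not contain even at energy $\varepsilon$.

These examples are consistent with the formal theorems of [JMSS22], including its algorithmic lower bounds. They show that the quantifiers on the gap and the density in [JMSS22, Proposition 5.6] cannot be exchanged.

Section 2 fixes notation, and Section 3 proves Theorem 1.1. Sections 4 and 5 prove the two parts of Theorem 1.2. Section 6 proves Theorem 1.3 and its corollary, and Section 7 lists open questions.

### 1.2 Related work

**Sparse and dense models.** The Guerra–Toninelli interpolation [GT04] was used to compare optimal values in [DMS17, Sen18, Pan18] and to transfer overlap gaps in [CGPR19, CLSS22]. The closest result to Theorem 1.1 is [JMSS22, Corollary 4.1]. These works keep the number of replicas, or the alphabet, fixed. Their argument smooths the maximum at one inverse temperature $\beta$. In our normalization it loses $O(\ell/\beta+\beta^2/\sqrt\alpha)$, which can be made small only for $\ell=o(\alpha^{1/4})$. To reach $o(\alpha)$ we combine it with Maurey's sampling argument [Pis81] and the nested free energies of replica symmetry breaking [Gue03].

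**Spins of unbounded dimension.** Montanari and Sen [MS16] showed that the semidefinite relaxation of cut problems on sparse random graphs has, at large degree, the same value as its Gaussian analogue. That is an equivalence for vector spins of unbounded dimension, with no overlap constraints. Our examples show that with overlap constraints the dimension matters.

**Coding tools.** We use Dinur's PCPs of proximity [Din07], which build on [BS08]. We also use the long code [BGS98], self-correction [BLR93], and pairwise independent seeds as in [ABI86]. The random sign change in Section 6 adapts the debiasing procedure of [JMSS22, Appendix C].

## 2 Preliminaries

Constants $C$ depend only on $k$, and constants $c>0$ depend only on $f$. They may change from line to line. We always take $\alpha\ge1$.

### 2.1 The two models

A clause $e$ consists of i.i.d. uniform variables $i_1,\dots,i_k\in[n]$ and i.i.d. uniform signs $\epsilon_1,\dots,\epsilon_k$. For $z\in[-1,1]^n$ put
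$$\bar f_e(z)=\sum_{\varnothing\ne T\subseteq[k]}\hat f(T)\prod_{j\in T}\epsilon_jz_{i_j}\in[-1,1].$$
An instance has $\mathrm{Pois}(\alpha n)$ independent clauses, and its Hamiltonian is $H^\alpha=\alpha^{-1/2}\sum_e\bar f_e$. Using exactly $\lfloor\alpha n\rfloor$ clauses changes $o(n)$ of them and affects none of our results.

Let $\xi(s)=\sum_{T\ne\varnothing}\hat f(T)^2s^{|T|}$, so that $\xi(1)\le1$ and $\xi'(1)\le k$. The associated spin glass $H^\infty$ is the Gaussian polynomial with mixture $\xi$. Write $R(z,z')=\langle z,z'\rangle/n$. Both Hamiltonians are centered, and both satisfy
$$\mathbb E\,H(z)H(z')=n\,\xi(R(z,z')).\tag{1}$$
The energy of $\sigma$ is $H(\sigma)/n$.

A *coupled model* [JMSS22, Definition 3.1] is given by $A\in\{0,1\}^{\ell\times\ell'}$ and $b\in\mathbb R_{\ge0}^{\ell'}$ with $Ab=\mathbf 1$. Take independent Hamiltonians $H'_m$, where $H'_m$ has $\mathrm{Pois}(b_m\alpha n)$ clauses of weight $\alpha^{-1/2}$ in the CSP, and mixture $b_m\xi$ in the spin glass. Set $H_i=\sum_mA_{im}H'_m$ and
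$$V(S)=\max\Big\{\frac1{\ell n}\sum_{i=1}^\ell H_i(\sigma_i):(\sigma_1,\dots,\sigma_\ell)\text{ has profile in }S\Big\}.$$
Outside Section 3, all $H_i$ are equal.

### 2.2 Concentration

A *test of weight $B$* is a functional $\Gamma(H)=\frac1n\sum_ic_iH(z_i)$ with $z_i\in[-1,1]^n$ and $\sum_i|c_i|\le B$. By (1), it has the same variance in both models. We write this variance as $s(\Gamma)^2/n$.

**Lemma 2.1.** *Fix $h,B>0$ and a deterministic family of at most $e^{hn}$ tests of weight $B$. With high probability, all of them satisfy*
$$|\Gamma(H^\alpha)|\le2s(\Gamma)\sqrt h+2Bh/\sqrt\alpha,\qquad|\Gamma(H^\infty)|\le2s(\Gamma)\sqrt h.$$

*Proof.* By Bernstein's inequality for Poisson sums and the Gaussian tail bound, each inequality fails with probability at most $2e^{-2hn}$. Take a union bound. ∎

Let $d$ denote relative Hamming distance. The test $(H(\sigma)-H(\tau))/n$ has $s^2\le4k\,d(\sigma,\tau)$, which gives the following.

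**Corollary 2.2.** *With high probability, for all $\sigma,\tau\in\{\pm1\}^n$,*
$$|H(\sigma)|\le Cn,\qquad|H(\sigma)-H(\tau)|\le Cn\big(\sqrt{d(\sigma,\tau)}+\alpha^{-1/2}\big).$$
*For the spin glass, the term $\alpha^{-1/2}$ is absent.*

We also use the standard law of large numbers for sparse random hypergraphs. It follows from Chebyshev's inequality, since the neighborhoods of two variables are asymptotically independent.

**Fact 2.3.** *Give the variables and clauses i.i.d. marks. Let $\phi(u)$ be a fixed function of the marked neighborhood of the variable $u$ of fixed radius, bounded by a polynomial in the size of that neighborhood. Then $\frac1n\sum_u\phi(u)$ converges in probability to the mean of $\phi$ on the limiting Poisson hypertree.*

## 3 The models agree on $o(\alpha)$ replicas

We prove Theorem 1.1. All constants in this section are absolute.

There are at most $(n+1)^{2^\ell}$ profiles. For each of them, $V$ is exponentially concentrated in both models, by Gaussian concentration and by bounded differences respectively. It therefore suffices to compare $\mathbb EV_\alpha$ and $\mathbb EV_\infty$ for one profile. Let $\mathcal T$ be the set of tuples with this profile.

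The idea is that $2^j$ random replicas predict the average value of a clause to within about $2^{-j/2}$. Later replicas thus carry much entropy but little energy, and can be smoothed at a lower temperature.

### 3.1 Sampling the replicas

Let $\nu$ be the measure on pairs $(m,e)$ that gives $m$ mass $b_m$ and makes $e$ a uniform clause. Define the following functions of $(m,e)$ and $\boldsymbol\sigma\in\mathcal T$:
$$Y_i=A_{im}\bar f_e(\sigma_i),\qquad F=\frac1\ell\sum_iY_i.$$
Then $|Y_i|\le1$, $\int Y_i\,d\nu=0$ and $\int Y_i^2\,d\nu\le1$.

Let $J=\lceil\log_2\ell\rceil$, and sample $\iota_1,\iota_2,\ldots$ independently and uniformly from $[\ell]$. For $0\le j<J$, let $\mathcal F_j$ be the partition of $\mathcal T$ by the values of the first $2^j$ sampled replicas, and let $F_j$ be the average of the corresponding $Y_{\iota_r}$. Let $\mathcal F_{-1}$ be trivial, let $F_{-1}=0$, and let $\mathcal F_J$ be the partition into points. For $0\le j\le J$ put
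$$Z_j=2^{j/2}(F-F_{j-1}),\qquad\psi(z)=\cosh z-1,\qquad K_j=\int\psi(Z_j)\,d\nu.$$
The number $K_j$ does not depend on $\boldsymbol\sigma$, because any two elements of $\mathcal T$ differ by a permutation of the variables.

Averaging over the sample gives
$$\mathbb E_\iota K_j\le C.\tag{2}$$
To see this, let $w=\frac1\ell\sum_iY_i^2\le1$, so that $\int w\,d\nu\le1$. We have $\psi(Z_0)\le w$. For $j\ge1$, the variable $Z_j$ is a sum of independent centered terms, each bounded by $2\sqrt2$, of total variance at most $2w$. Hence $\mathbb E_\iota e^{\pm Z_j}\le e^{Cw}\le1+C'w$, and (2) follows.

### 3.2 A nested free energy

Set
$$\theta=C_1(\ell/\alpha)^{1/6},\qquad\beta_j=\theta^{-1}2^{j+(J-j)/8},\qquad\lambda_j=\alpha^{-1/2}2^{-j/2}\beta_j.$$
The $\beta_j$ increase with $j$. Also $\sum_j\lambda_j\le C\sqrt{\ell/\alpha}/\theta\le1/4$ if $C_1$ is a large enough constant.

For $X:\mathcal T\to\mathbb R$, let $\Phi_J=X$. On each cell of $\mathcal F_{j-1}$ define
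$$\Phi_{j-1}=\beta_j^{-1}\log\sum e^{\beta_j\Phi_j},$$
where the sum is over the cells of $\mathcal F_j$ inside it. Write $\Phi(X)=\Phi_{-1}$. The sum has at most $2^{2^jn}$ terms, so
$$0\le\Phi(X)-\max X\le n\sum_j2^j/\beta_j\le C\theta n.\tag{3}$$

**Lemma 3.1.** *The sample can be fixed so that, for every $X$ and every $0\le s\le\alpha^{-1/2}$,*
$$\int\Big|\frac{d^3}{ds^3}\Phi(X+sF)\Big|\,d\nu\le C\sqrt\ell/\theta^2.$$

*Proof.* Evaluate all $\Phi_j$ at $X+sF$, and let primes denote derivatives in $s$. Let $P_s$ be the law on $\mathcal T$ that descends through the partitions with transition probabilities $e^{\beta_j(\Phi_j-\Phi_{j-1})}$. Write $E_s$ for its expectation.

Differentiating the recursion gives $\Phi_j'=E_s[F\mid\mathcal F_j]$. With $d_j=\Phi_j'-\Phi_{j-1}'$, it also gives
$$\Phi''_{j-1}=E_s[\Phi_j''+\beta_jd_j^2\mid\mathcal F_{j-1}],\qquad\Phi'''_{j-1}=E_s[\Phi_j'''+3\beta_jd_j\Phi_j''+\beta_j^2d_j^3\mid\mathcal F_{j-1}].$$
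Therefore
$$\Phi'''=E_s\Big[\sum_j\beta_j^2d_j^3+3\sum_{j<i}\beta_j\beta_id_jd_i^2\Big].$$
Since $F_{j-1}$ is $\mathcal F_{j-1}$-measurable, $\|d_j\|_{L^3(P_s)}\le2^{1-j/2}\|Z_j\|_{L^3(P_s)}$. By Hölder's inequality,
$$|\Phi'''|\le24\sum_{j\le i}\beta_j\beta_i2^{-j/2-i}\big(E_s|Z_j|^3+E_s|Z_i|^3\big).\tag{4}$$
The coefficients satisfy
$$\sum_{j\le i}\beta_j\beta_i2^{-j/2-i}=\frac{2^{J/2}}{\theta^2}\sum_{j\le i}2^{(J-i)/8-3(J-j)/8}\le\frac{C\sqrt\ell}{\theta^2}.\tag{5}$$

The law $P_s$ depends on $(m,e)$, so we compare it with $P_0$, which does not. Let $\Delta_j=\Phi_j(s)-\Phi_j(0)$ and $\beta_{-1}=0$. Then $\Delta_J=sF$, and convexity in $s$ gives $\Delta_{j-1}\ge sE_0[F\mid\mathcal F_{j-1}]$. Summation by parts yields
$$\log\frac{P_s}{P_0}=\sum_j\beta_j(\Delta_j-\Delta_{j-1})=\sum_j(\beta_j-\beta_{j-1})(\Delta_J-\Delta_{j-1})\le U:=\sum_j\lambda_j|W_j|,$$
where $W_j=Z_j-E_0[Z_j\mid\mathcal F_{j-1}]$. The function $\psi$ is even and convex with $\psi(0)=0$, so
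$$E_0\psi(2U)\le\sum_j4\lambda_jE_0\psi(W_j/2)\le\sum_j4\lambda_jE_0\psi(Z_j).$$
For $y\ge0$ we have $|z|^3e^y\le C(\psi(z)+\psi(2y))$. For $y\le1$ this follows from $|z|^3\le C\psi(z)$, and for $y>1$ from $|z|^3e^y\le z^6+e^{2y}$. Consequently
$$\int E_s|Z_j|^3\,d\nu\le C\Big(K_j+\sum_i4\lambda_iK_i\Big).$$
Inserting this into (4) gives a bound that depends on neither $X$ nor $s$. By (2) and (5), its mean over the sample is at most $C\sqrt\ell/\theta^2$. ∎

### 3.3 The interpolation

Let $G$ be the centered Gaussian process on $\mathcal T$ with covariance $n\int F(\boldsymbol\sigma)F(\boldsymbol\sigma')\,d\nu$. It has the law of $\frac1\ell\sum_iH_i(\sigma_i)$ in the spin glass. Let $\Pi_t$ be a Poisson process of intensity $(1-t)\alpha n\nu$, and put
$$X_t=\sqrt t\,G+\alpha^{-1/2}\sum_{(m,e)\in\Pi_t}F.$$
Thus $X_0$ is the CSP and $X_1$ is the spin glass. The Poisson and Gaussian differentiation formulas give
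$$\frac d{dt}\mathbb E\Phi(X_t)=n\,\mathbb E\int\Big[\tfrac12\nabla^2\Phi(X_t)[F,F]-\alpha\big(\Phi(X_t+\alpha^{-1/2}F)-\Phi(X_t)\big)\Big]d\nu.$$
Expand the difference by Taylor's theorem with integral remainder. The linear term vanishes because $\int F\,d\nu=0$, and the quadratic terms cancel. By Lemma 3.1, the remainder is at most $Cn\sqrt{\ell/\alpha}/\theta^2$. Together with (3),
$$|\mathbb EV_\alpha-\mathbb EV_\infty|\le C\theta+C\sqrt{\ell/\alpha}/\theta^2\le C(\ell/\alpha)^{1/6}.$$
This proves Theorem 1.1. ∎

## 4 The models disagree on $O(\alpha)$ replicas

We index the replicas by a Boolean cube and give most variables a Hadamard codeword as their column. Each remaining variable then feels a local field, which is a function on the cube. In the spin glass, the Fourier spectrum of this field is spread over all frequencies. In the CSP, a typical variable sees only $O(\alpha)$ frequencies. We choose the profile so that only one of these two kinds of field is useful.

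A Boolean predicate of Fourier degree at most one is constant or a literal. So in this section and the next, $f$ has degree at least two.

### 4.1 The construction

Let $\delta$ be a sufficiently small power of $1/16$, and let $\alpha$ be sufficiently large in terms of $\delta$ and $k$. Put
$$\gamma=\delta^{1/4},\qquad M=\delta^{-3},\qquad\varepsilon_\delta=\delta^{3/2}\sqrt{\log(1/\delta)}.$$
Let $L$ be the power of $4$ with $M\alpha\le L<4M\alpha$. Let $\mathbb X=\mathbb F_2^{\log_2L}$, with characters $\chi_a(x)=(-1)^{a\cdot x}$, and fix a subspace $W\subseteq\mathbb X$ of size $M$. Norms, inner products and Fourier coefficients of functions on $\mathbb X$ use the uniform probability measure.

Replicas are indexed by $(x,t)\in\mathbb X\times[M]$, so $\ell=ML<4M^2\alpha$.

Fix a sparsity $p\in\{1,1/M\}$, and note that $pL\ge\alpha$. If $p=1$, call the spin glass *rich* and the CSP *poor*. If $p=1/M$, reverse these names. For $w\in\{0,\pm1\}^{\mathbb X}$ let
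$$g_w=\frac\gamma{\sqrt{pL}}\sum_aw(a)\chi_a.$$

**Definition 4.1.** A *label* is one of the following.

- A *source* $(s,a)\in\{\pm1\}\times\mathbb X$. Its column is $(x,t)\mapsto s\chi_a(x)$.
- A *receiver* $(w,\omega)$ with $w\in\{0,\pm1\}^{\mathbb X}$. Its column $\omega\in\{\pm1\}^{\mathbb X\times[M]}$ must satisfy $\|\bar\omega-g_w\|_4\le\delta$, where $\bar\omega(x)=\mathbb E_t\,\omega(x,t)$.

A labelling of $[n]$ determines a tuple $(\sigma_{x,t})$. Let $P$ be its set of sources and $D$ its set of receivers. Put
$$\rho(x)=\frac1n\sum_{u\in P}\chi_{a_u}(x),\qquad n_a=\#\{u\in D:w_u(a)\ne0\}.$$
The labelling is *admissible* if
$$|D|\le2\delta n,\qquad|\rho(x)|\le1/M\ \text{ for }x\in W\setminus\{0\},\qquad\mathbb E_a(n_a/n)^2\le2(p\delta)^2.\tag{6}$$

Write $\sigma_{x,t}=y_x+z_{x,t}$, with $y_x$ supported on $P$ and $z_{x,t}$ supported on $D$. Then $R(y_x,y_{x'})=\rho(x+x')$. The *field* at $u\in D$ is the function $h_u(x)=\partial_uH(y_x)$. The *gain* of the labelling is
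$$\mathcal G=\frac1n\sum_{u\in D}\langle g_{w_u},h_u\rangle=\frac\gamma{n\sqrt{pL}}\sum_{u\in D}\sum_aw_u(a)\hat h_u(a).$$
For fixed source labels and $u,u'\in D$, differentiating (1) gives
$$\mathbb E\,h_u(x)h_{u'}(x')=\mathbf 1_{u=u'}\,\xi'(\rho(x+x')).\tag{7}$$
So in the spin glass the $\hat h_u(a)$ are independent centered Gaussians. Their variances are $q_a=\mathbb E_x\,\xi'(\rho(x))\chi_a(x)$, and $\sum_aq_a=\xi'(\rho(0))\le k$.

### 4.2 The gain determines the energy

**Lemma 4.2.** *In both models, w.h.p. the average energy of every admissible labelling is within $C\varepsilon_\delta$ of its gain.*

*Proof.* For $y,z\in\{0,\pm1\}^n$ with disjoint supports, write $H(y+z)=\sum_{i,j}H_{ij}(y,z)$, where $H_{ij}$ has degree $i$ in $y$ and degree $j$ in $z$. We have $H_{00}=0$. Interpolating the polynomial $(r,r')\mapsto H(ry+r'z)$ on $[0,1]^2$ shows that $H_{ij}/n$ is a test of weight $C$. By (1), if $y,y'$ are supported on $P$ and $z,z'$ on $D$, then
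$$|\mathbb E\,H_{ij}(y,z)H_{ij}(y',z')|\le Cn\,|R(y,y')|^i\,|R(z,z')|^j.$$
We apply Lemma 2.1 to each kind of term. Every entropy $h$ below depends only on $\delta$, so the terms $Bh/\sqrt\alpha$ are negligible for large $\alpha$.

*Terms with $i=0$ and $j\ge2$.* Here $s^2\le C\delta^2$. Counting the vectors $z$ gives $h=C\delta\log(1/\delta)$. These terms contribute at most $C\varepsilon_\delta$.

*Terms with $i\ge1$ and $j\ne1$.* Fix $t$ and average over $x$ in a coset of $W$. By (6), the mean of $|R(y_x,y_{x'})|$ over pairs in the coset is at most $2/M$. So this average is a test with $s^2\le C\delta^j/M$.

On a coset, a source column takes one of $2M$ values. For $j=0$ we may therefore take $h=\log(2M+1)$, and the contribution is at most $C\sqrt{(\log M)/M}\le C\varepsilon_\delta$. For $j\ge2$ we also count the receivers' spins. Then $h=\log(2M+1)+2\delta M\le C\delta M$, and the contribution is at most $C\delta^{3/2}$.

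*Terms with $j=1$.* These sum to $\langle\nabla H(y),z\rangle$. Their average over $(x,t)$ is
$$n\mathcal G+\mathbb E_x\langle\nabla H(y_x),e_x\rangle,$$
where $e_x(u)=\bar\omega_u(x)-g_{w_u}(x)$ on $D$ and $e_x=0$ on $P$. The $L^4$ condition gives $|e_x(u)|\le L^{1/4}$. Hence
$$e_x=\int_0^{L^{1/4}}z_x^r\,dr,\qquad z_x^r=\operatorname{sgn}(e_x)\mathbf 1\{|e_x|>r\}.$$
By Markov's inequality, $\mathbb E_xR(z^r_x,z^r_x)\le2\delta\min(1,\delta^4/r^4)$. Lemma 2.1, applied to all $5^n$ disjointly supported pairs, gives
$$|\langle\nabla H(y),z\rangle|/n\le C\sqrt{R(z,z)}+C/\sqrt\alpha.$$
So the remaining error is at most
$$C\sqrt\delta\int_0^\infty\min(1,\delta^2/r^2)\,dr+CL^{1/4}/\sqrt\alpha\le C\delta^{3/2}.\qquad∎$$

### 4.3 The poor model

**Lemma 4.3.** *In the poor model, w.h.p. every admissible labelling has gain at most $C\delta^{3/2}$.*

*Proof.* First let $p=1$, so the poor model is the CSP. Products of characters are characters, so one clause contributes at most $k2^k/\sqrt\alpha$ to $\sum_{u,a}|\hat h_u(a)|$. With high probability there are at most $2\alpha n$ clauses. Thus $\mathcal G\le C\sqrt{\alpha/L}\le C\delta^{3/2}$.

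Now let $p=1/M$, so the poor model is the spin glass. Fix $P$ and its labels, with $|D|\le2\delta n$. Put $N_a=(\sum_{u\in D}\hat h_u(a)^4)^{1/4}$, so that $\mathbb EN_a^2\le\sqrt{3|D|}\,q_a$. For every admissible completion of the labelling, Hölder's inequality and (6) give
$$\sum_{u,a}w_u(a)\hat h_u(a)\le\sum_an_a^{3/4}N_a\le C\sqrt L\,(p\delta n)^{3/4}\Big(\sum_aN_a^2\Big)^{1/2}.$$
The expected maximum gain over completions is therefore at most $C\gamma\delta p^{1/4}=C\delta^2$.

The gain of each fixed completion is Gaussian with variance at most $k/(pLn)\le k/(\alpha n)$. There are at most $(2L+1)^n$ choices of $P$ and its labels. By Gaussian concentration and a union bound, w.h.p. every admissible gain is at most
$$C\delta^2+C\sqrt{(\log L)/\alpha}\le C\delta^{3/2}.\qquad∎$$

### 4.4 The rich model

**Lemma 4.4.** *There is a law $\pi$ on labels that satisfies the inequalities (6) strictly and has the following property. In the rich model there is a random labelling whose empirical law converges in probability to $\pi$ and whose gain is w.h.p. at least $c\,\delta^{5/4}$.*

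*Proof.* Independently, make each variable a receiver with probability $\delta$, and otherwise a source $(1,a)$ with $a$ uniform. Each receiver will propose a vector $w$. We arrange that the limiting joint law of its proposal $w$ and its field $h$ satisfies, for all $x$ and $a$,
$$\mathbb E\langle g_w,h\rangle\ge c\gamma,\qquad\mathbb E\,g_w(x)^{20}\le C\gamma^{20},\qquad\Pr[w(a)\ne0]\le p.\tag{8}$$

*The spin glass, $p=1$.* Propose $w(a)=\operatorname{sgn}\hat h(a)$. We have $\rho(0)\to1-\delta$ and $\rho(x)\to0$ for $x\ne0$. Since $f$ has degree at least two,
$$\lim q_a\ge\big(\xi'(1-\delta)-\xi'(0)\big)/L\ge c/L.$$
This gives the first bound in (8). The entries of $w$ are independent uniform signs, so Khintchine's inequality gives the second. The third is trivial.

*The CSP, $p=1/M$.* Choose $T$ with $|T|\ge2$ and $\hat f(T)\ne0$, and assume without loss of generality that $1\in T$. Say that a clause *serves* the receiver $u$ *at frequency $a$* if $i_1=u$, every $i_j$ with $j\in T\setminus\{1\}$ is a source, and $\sum_{j\in T\setminus\{1\}}a_{i_j}=a$. If such clauses exist, pick one at random and propose
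$$w(a)=\operatorname{sgn}(\hat f(T))\prod_{j\in T}\epsilon_j.$$
Otherwise propose $w(a)=0$.

In the limit, the number of such clauses is Poisson with mean $(1-\delta)^{|T|-1}\alpha/L$. Hence $p/16\le\Pr[w(a)\ne0]\le p$. Now condition on everything except the literal signs. Distinct monomials in the signs are orthogonal, so the conditional mean of $w(a)\hat h(a)$ is $|\hat f(T)|/\sqrt\alpha$ whenever $w(a)\ne0$. Thus
$$\mathbb E\langle g_w,h\rangle\ge c\gamma\sqrt{pL/\alpha}\ge c\gamma.$$
The nonzero entries of $w$ are conditionally independent uniform signs, and their number is dominated by $\mathrm{Pois}(\alpha)$. Khintchine's inequality and $pL\ge\alpha$ give the moment bound in (8).

*Rounding.* Round $g_w$ pointwise to the grid $\{-1,-1+2/M,\dots,1\}$. By a fixed rule, choose a column $\omega$ for which $\bar\omega$ is this rounding. If $\|\bar\omega-g_w\|_4\le\delta$, use the label $(w,\omega)$. Otherwise the receiver *fails*, and it takes a fixed label with $w=0$ and $\bar\omega=0$.

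Pointwise, $|\bar\omega-g_w|^4\le M^{-4}+g_w^{20}$. By (8) and Markov's inequality, a receiver fails with probability at most $C\delta$. By (7), $\mathbb E\|h\|_2^2\le k$. So failures reduce the mean of $\langle g_w,h\rangle$ by at most
$$(\mathbb E\|g_w\|_2^4)^{1/4}\,(\mathbb E\|h\|_2^2)^{1/2}\,(C\delta)^{1/4}\le C\gamma\delta^{1/4}.$$
For small $\delta$, this is less than half of the lower bound in (8).

The empirical law and the gain converge in probability. In the CSP this is Fact 2.3. In the spin glass it holds because the receivers are i.i.d. given the sources. The limiting gain is at least $c\gamma\delta$. In the limit, $|D|/n=\delta$, $\rho(x)=0$ for $x\ne0$, and $n_a/n\le p\delta$, so (6) holds strictly. ∎

### 4.5 Proof of Theorem 1.2(a)

Let $S$ be the open total variation ball of radius $\delta^3$ around the law of the column under $\pi$. By Lemmas 4.2 and 4.4, the rich model has
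$$V(S)\ge c\,\delta^{5/4}-C\varepsilon_\delta.$$
Consider any tuple with profile in $S$. Changing at most $(\delta^3+o(1))n$ columns turns it into the tuple of a labelling with empirical law $\pi+o(1)$, and such a labelling is admissible. By Corollary 2.2 and Lemmas 4.2 and 4.3, the poor model has $V(S)\le C\varepsilon_\delta=:v$.

Since $\delta^{5/4}/\varepsilon_\delta\to\infty$ as $\delta\to0$, we can fix $\delta$ so that the rich model has $V(S)\ge\kappa v$. Taking $p=1/M$ gives $S_1$, and taking $p=1$ gives $S_2$. ∎

## 5 Pairwise overlaps suffice

We now enforce the construction with a box of constant width. To do so, we add replicas so that each column carries a proof of its own validity.

**Theorem 5.1 (PCPs of proximity; [Din07, Section 9]).** *There are absolute constants $q,c_0>0$ with the following property. Let $\mathcal C\subseteq\{\pm1\}^N$ be nonempty and decided by a Boolean circuit of size $s\ge N$. Then there is a list of at most $s\,\mathrm{polylog}\,s$ constraints, each on at most $q$ bits of an input word and an auxiliary proof, such that:*

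- *every word in $\mathcal C$ has a proof satisfying all the constraints;*
- *every word $y$, with any proof, violates at least a $c_0\,d(y,\mathcal C)$ fraction of them.*

Compute each constraint by a NAND circuit of constant size. For $y\in\mathcal C$, let $\mathrm{Enc}(y)$ consist of the constant $1$ in position $0$, the word $y$ in positions $1,\dots,N$, a fixed valid proof, and the values of all wires. Its length is at most $s\,\mathrm{polylog}\,s$.

**Lemma 5.2 (Decoding).** *Let $\pi$ be a law on $\mathcal C$, and let $Q=\mathbb E_\pi\,\mathrm{Enc}(y)\mathrm{Enc}(y)^{\mathsf T}$. Let $(\tau_i)\in B(Q,\eta)$, and put $\tilde\tau_i(u)=\tau_0(u)\tau_i(u)$. The following hold with absolute constants.*

1. *If three positions obey a NAND relation in every $\mathrm{Enc}(y)$, then the corresponding $\tilde\tau_i$ obey it at all but $C\eta n$ variables.*
2. *There are words $y_u\in\mathcal C$ whose error rates $e_i=\frac1n\#\{u:\tilde\tau_i(u)\ne y_u(i)\}$ satisfy $\sum_{i=1}^Ne_i\le C\eta N$.*
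3. *For $1\le i\le N$, these words satisfy $|\frac1n\sum_uy_u(i)-\mathbb E_\pi y(i)|\le\eta+2e_i$.*

*Proof.* Identify $+1$ with true. For bits $a,b,c\in\{0,1\}$, the quadratic
$$ab+(3-2a-2b)(1-c)$$
vanishes if $c=\mathrm{NAND}(a,b)$ and is at least $1$ otherwise. Evaluate it on the three $\tilde\tau_i$ and average over the variables. The result is an affine function of boundedly many overlaps of the $\tau_i$, with bounded coefficients, and it vanishes at $Q$. This proves (1).

Each output wire has overlap greater than $1-\eta$ with $\tau_0$. Together with (1), this shows that each constraint fails at no more than $C\eta n$ variables. Let $y_u$ be a word of $\mathcal C$ nearest to $(\tilde\tau_i(u))_{1\le i\le N}$. Averaging the soundness bound of Theorem 5.1 over $u$ gives (2).

Finally, the mean of $\tilde\tau_i$ is $R(\tau_0,\tau_i)$, which gives (3). ∎

*Proof of Theorem 1.2(b).* Represent a label by a word of length $N=O(ML)$ that contains:

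- its column, in $ML$ *main* positions;
- $L$ copies of the bit "it is a receiver";
- for each $x\in W\setminus\{0\}$, $L$ copies of the bit "it is a source and $\chi_a(x)=1$";
- for each $a\in\mathbb X$, the bit "it is a receiver and $w(a)\ne0$";
- $O(L)$ further bits that complete its description.

Let $\mathcal C$ be the set of these words. The number $\gamma/\sqrt{pL}$ is a power of two, so the fast Walsh–Hadamard transform computes $g_w$ exactly with $O(\log L)$-bit arithmetic. Hence $\mathcal C$ is decided by a circuit of size $O_\delta(L\,\mathrm{polylog}\,L)$.

Apply Lemma 5.2, with the law $\pi$ of Lemma 4.4, to any tuple $(\tau_i)\in B(Q,\eta)$. This gives a labelling with $\sum_ie_i\le CML\eta$. By part (3), $|D|/n$ and each $\rho(x)$ with $x\in W$ are within $CM\eta$ of their values under $\pi$. The same holds for $n_a/n$ on average over $a$. So the labelling is admissible once $\eta$ is small in terms of $\delta$.

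Wherever $\tau_0(u)=-1$, replace $(s,a)$ by $(-s,a)$, or $(w,\omega)$ by $(-w,-\omega)$. This preserves admissibility. The main replicas are now at average distance at most $C\eta$ from the tuple of the labelling. Take $\eta\le\delta^3$. By Corollary 2.2 and Lemmas 4.2 and 4.3, the main replicas have average energy at most $C\varepsilon_\delta$ in the poor model.

Finally, enlarge $\mathrm{Enc}$ and $Q$ by repeating every main position equally often, until these copies form a $1-\delta^2$ fraction of all positions. The size is still $O_\delta(\alpha\,\mathrm{polylog}\,\alpha)$. In the enlarged box, each copy is within distance $\eta$ of its original. The remaining replicas contribute at most $C\delta^2$ in absolute value to the average energy. Thus the poor model has $V(B(Q,\eta))\le C\varepsilon_\delta$.

In the rich model, encode the labelling of Lemma 4.4 column by column. The resulting tuple lies in $B(Q,\eta)$ w.h.p. and has average energy at least $c\,\delta^{5/4}-C\varepsilon_\delta$. Choose $\delta$ as in Section 4.5. ∎

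## 6 Local algorithms produce patterns that the spin glass lacks

A *local algorithm* gives the variables and clauses i.i.d. uniform seeds in $[0,1]$. Its output at a variable is a fixed measurable function of the neighborhood of some fixed radius, including positions, signs and seeds. By Fact 2.3, the energy of its output converges in probability. The limit is the energy that the algorithm *reaches*.

We run such an algorithm many times with pairwise independent seeds. Because neighborhoods are finite, the columns of the resulting tuple have very little entropy. In the spin glass, orthogonal assignments with so little entropy cannot have high average energy.

### 6.1 Orthogonal solutions with low entropy

**Lemma 6.1.** *Under the hypotheses of Theorem 1.3, with $\alpha_0$ large in terms of $k$ and $\varepsilon$, there are an integer $m$ and a law $\mu$ on a set $\Omega\subseteq\{\pm1\}^m$ such that w.h.p.:*

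1. *the CSP has $m$ assignments with profile $\mu+o(1)$, each of energy at least $v-\varepsilon/2$;*
2. *in the spin glass, every $m$-tuple with columns in $\Omega\cup-\Omega$ and all off-diagonal overlaps in $[-1/m,1/m]$ has average energy at most $\varepsilon/2$.*

*Moreover, $\mathbb E_\mu\,\omega_x\omega_{x'}=0$ for $x\ne x'$.*

*Proof.* First modify the algorithm so that it reads only $b$ bits of each seed, and so that it outputs $+1$ unless its neighborhood is a tree with at most $\Delta$ nodes. For large $b$ and $\Delta$, this can be done while changing an arbitrarily small fraction of the outputs. By Corollary 2.2, it costs energy at most $\varepsilon/3$.

Next add one more seed bit to each node: a sign $s_u$ for each variable and a sign $s_e$ for each clause. Replace each literal sign $\epsilon_j$ of a clause $e$ by $s_es_{i_j}\epsilon_j$. Run the algorithm on the modified instance, and multiply its output at $u$ by $s_u$. The modified instance has the original law and $f$ is even, so the energy reached is unchanged. Negating all the new bits fixes the modified instance and negates the output. Hence every output bit has mean zero conditionally on the instance.

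Now give each variable and clause an independent uniform matrix $Z\in\mathbb F_2^{(b+1)\times r}$. For each of the $m=2^r-1$ nonzero vectors $x\in\mathbb F_2^r$, let $\sigma_x$ be the output on the seeds $Zx$. For $x\ne x'$, the two families of seeds are uniform and independent. Therefore $\mathbb E\,\sigma_x(u)\sigma_{x'}(u)=0$. By Fact 2.3 the profile converges to a law $\mu$. This gives (1) and the last assertion.

A column is determined by a signed tree with at most $\Delta$ nodes and by at most $\Delta$ matrices. So the columns lie in a set $\Omega$ with $\log(2|\Omega|)\le C'r$, where $C'$ does not depend on $r$.

For a tuple as in (2), the average energy is a test with $s^2\le2/m$, because $|\xi(s)|\le|s|$ on $[-1,1]$. Lemma 2.1 bounds all these tests by $2\sqrt{2C'r/m}$. This is at most $\varepsilon/2$ for large $r$. ∎

### 6.2 Enforcing the profile with the long code

Let $g$ range over all functions $\Omega\to\{\pm1\}$, and let $\mathcal C$ be the set of words $(g(\omega))_g$ with $\omega\in\Omega$. Let $Q^0$ be the matrix of Lemma 5.2 for the law $\mu$. Write $g_x(\omega)=\omega_x$.

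**Lemma 6.2.** *Fix $\eta_0>0$. With high probability, every $(\tau_i)\in B(Q^0,\eta_0)$ satisfies*
$$\mathbb E_x\,H^\infty(\tau_{g_x})/n\le\varepsilon/2+C\sqrt{\eta_0}.$$

*Proof.* Lemma 5.2 gives points $\omega_u\in\Omega$ with $\mathbb E_g\,e_g\le C\eta_0$. For any $g$ and $g'$, a NAND circuit of constant size computes $g$ from $g'$ and $gg'$. Its wires are functions on $\Omega$, so they are positions of the word. Lemma 5.2(1) then gives
$$e_g\le C\eta_0+e_{g'}+e_{gg'}.$$
Averaging over $g'$ shows that $e_g\le C\eta_0$ for *every* $g$.

By Lemma 5.2(3), the empirical law of the $\omega_u$ is within $C\eta_0$ of $\mu$ in total variation. Change at most $(C\eta_0+o(1))n$ of them so that this law becomes $\mu+o(1)$. Then Lemma 6.1(2) applies to the tuple with columns $\tau_0(u)\omega_u$. Its $x$th assignment is within distance $C\eta_0$ of $\tau_{g_x}$, so Corollary 2.2 finishes the proof. ∎

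### 6.3 Proof of Theorem 1.3

Encode the CSP tuple $(\sigma_x)$ of Lemma 6.1 column by column. This gives assignments $\tau_i$ with overlap matrix $Q^0+o(1)$. These may be poor solutions, so we store each of them in small perturbations of a good one.

Let $\sigma_*$ be one of the $\sigma_x$. Assign each variable independently and uniformly to one of $K$ blocks. Let $\tau_{i,j}$ equal $\tau_i$ on block $j$ and $\sigma_*$ elsewhere. Then
$$\tau_i=\sigma_*+\sum_{j=1}^K(\tau_{i,j}-\sigma_*).\tag{9}$$
The final tuple consists of $\sigma_*$, all the $\tau_{i,j}$, and equally many copies of each $\sigma_x$. We take enough copies that they form a $1-1/K$ fraction of the tuple. Its overlap matrix converges in probability to a matrix $Q$.

By Corollary 2.2, every member of the tuple has energy at least $v-\varepsilon/2-C/\sqrt K-C/\sqrt\alpha$. This is at least $v-\varepsilon$ when $K$ and $\alpha_0$ are large in terms of $k$ and $\varepsilon$. This proves part 1.

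For part 2, take any tuple in $B(Q,\eta)$, where $K^2\eta\le1$. Define vectors $\zeta_i$ by applying the right side of (9) to this tuple. Their entries are odd integers. Their overlaps with one another and with the copies are within $4K^2\eta$ of the limiting values for the $\tau_i$. Since $(|z|-1)^2\le z^2-1$ for $|z|\ge1$,
$$\tfrac1n\|\zeta_i-\operatorname{sgn}\zeta_i\|^2\le R(\zeta_i,\zeta_i)-1\le4K^2\eta.$$
Hence $(\operatorname{sgn}\zeta_i)\in B(Q^0,\eta_0)$ with $\eta_0=CK\sqrt\eta$. Also, every replica in the position of a copy of $\sigma_x$ is within distance $\eta_0$ of $\operatorname{sgn}\zeta_{g_x}$.

By Lemma 6.2 and Corollary 2.2, the average energy of the tuple in the spin glass is at most $\varepsilon/2+C\sqrt{\eta_0}+C/K$. Choose $K$ and then $\eta$, in terms of $k$ and $\varepsilon$ only, to make this at most $\varepsilon$. ∎

### 6.4 Proof of Corollary 1.4

We use the algorithm of Chen, Huang and Marwaha [CHM23, Theorem 1.6 and its proof], which extends [EMS21b]. Suppose that $f$ has no linear Fourier part and that $\mathsf{ALG}$ is attained. Consider the randomly signed hypertree in which each variable occupies each of the $k$ positions exactly $d$ times. For every $\varepsilon'>0$ and all large $d$, their algorithm is a rule of bounded radius, with i.i.d. seeds, that satisfies each clause with probability at least $\hat f(\varnothing)+(\mathsf{ALG}-\varepsilon')/\sqrt d$.

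Even predicates have no linear part. To run the rule locally on our instance, put $d=\lceil\alpha+\alpha^{2/3}\rceil$. Ignore every clause containing a variable that occupies some position more than $d$ times. This is an $o_\alpha(1)$ fraction of the clauses. Each variable then uses its seed to simulate its missing subtrees.

A retained clause with a tree neighborhood sees the regular hypertree. An ignored clause contributes zero in expectation, because its signs are never read. So this local algorithm reaches energy at least $\mathsf{ALG}-\varepsilon'-o_\alpha(1)$. Take $\varepsilon'=\varepsilon/4$ and apply Theorem 1.3 with $\varepsilon/2$. ∎

## 7 Discussion

The spin glass describes the geometry of $o(\alpha)$ solutions of a random Max-CSP at a time, and in general not of $O(\alpha)$ solutions. The obstruction is global. By Theorem 1.1, any $o(\alpha)$ points of the pattern in Theorem 1.3 do occur in the spin glass, with average energy at least $v-\varepsilon-o_\alpha(1)$. The whole pattern does not occur above energy $\varepsilon$.

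We have not optimized the exponent $1/6$ in Theorem 1.1. We also do not know whether the logarithms in Theorem 1.2(b) are needed. They come from the Hadamard transform and the PCP.

The most interesting question is whether $\mathsf{ALG}$ is optimal in Corollary 1.4 for predicates such as 4XOR, where it lies below the ground state energy. Our construction uses an algorithm to produce many orthogonal solutions from little entropy. If no such families exist above $\mathsf{ALG}$ at large density, then the algorithmic threshold would have a characterization in terms of entropy alone.
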